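# Ties Determine the Minimax Regret of Experimentation and Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker experiments with $K$ options for $N$ rounds under one reward, then commits to one option for $H$ rounds under another. We determine the minimax regret up to universal constants whenever each option's law is known to lie in a compact convex set. The sets may differ across options, the two rewards may be related arbitrarily, and neither reward needs to be observed directly. The answer is an explicit formula that involves only instances in which several options tie for the best. It has no logarithmic factors and holds for all $K,N,H$. In particular, it gives the minimax cumulative and simple regret of every bandit problem of this kind. When all options share one model, the reward shift enters through a single number, and reserving a fixed number of rounds for the commitment decision is optimal up to constants. We also characterize the regret attainable when the commitment date is unknown. These results answer, for convex models, both questions left open by Jiang, Tang, and Zhang (2026).

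## 1 Introduction

A firm that anticipates a new regulation can test several designs before the rule takes effect. The tests earn today's payoff, while the design it finally adopts earns tomorrow's. Jiang, Tang, and Zhang (2026) model this as a bandit problem with an experiment reward $f$ and a commitment reward $g$. When the rewards are known only to lie in $[0,1]$, they show that the minimax regret is, up to logarithms,
$$
\sqrt{KN}+H\sqrt{K/N}+K^{1/3}H^{2/3}. \tag{1}
$$
They leave open what happens under finer relationships between $f$ and $g$, and when $N$ is unknown.

Such structure is common. Some options have known costs, some have heavy-tailed returns, and some reveal their long-run value only in part.

**Example 1 (Incomplete follow-up).** Option $i$ costs a known amount $\Delta_i$ per trial, relative to the best short-run option. Its long-run reward has an unknown law on $[0,1]$. Each trial reveals that reward with a known probability $q_i>0$, independently of its value.

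We look for one answer that covers all such models.

> *Given what is known about each option, what is the cost of experimenting and then committing?*

### 1.1 Main Results

Suppose several arms tie for the best under a reward $h\in\{f,g\}$. A policy with accuracy $\varepsilon$ must sample each tied arm enough to notice a change of $\pm\varepsilon$ in its mean. Let $S_h(\varepsilon)$ be the largest number of samples that this argument forces on a single instance. Let $C(\varepsilon)$ be the largest experiment regret that it forces when $h=g$. Let $\varepsilon_h(N)$ be the accuracy at which $S_h$ falls to $N$. We prove that this elementary lower bound is tight:
$$
\mathrm{REG}^*(N,H)\asymp\inf_{\varepsilon>0}\Psi_\varepsilon(N,H),\qquad
\Psi_\varepsilon(N,H):=N\varepsilon_f(N)+H\varepsilon_g(N)+C(\varepsilon)+H\varepsilon. \tag{2}
$$
Throughout, $\lesssim$ and $\asymp$ hide only universal constants. The table lists some consequences. In it, $\omega_h$ is a Hellinger modulus, and $\Gamma$ is the largest short-run advantage that one law can have over another law with at least the same long-run value.

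| Model | Order of the minimax regret |
|---|---|
| Any compact convex sets (Theorem 3) | $\inf_\varepsilon\Psi_\varepsilon(N,H)$ |
| One model for all arms, $K\ge3$ (Theorem 4) | $N\omega_f(K/N)+\min_{0\le n\le N}\{\Gamma n+H\omega_g(K/n)\}$ |
| All outcome laws, rewards spanning $[0,1]$, $3\le K\le N,H$ | $\sqrt{KN}+H\sqrt{K/N}+(\Gamma K)^{1/3}H^{2/3}$ |

If the commitment date is unknown, the only change to (2) is that one $\varepsilon$ must serve every date (Theorem 5). This costs only a constant factor when $H$ is known. When only $T=N+H$ is known, it costs a factor of order $(T/K)^{1/18}$ in the model behind (1).

### 1.2 Related Work

Bubeck et al. (2011), Bui et al. (2011), and Qin and Russo (2024) study the tension between earning and selecting when both goals have the same best arm. Jiang et al. (2026) introduce the reward shift and prove (1). They also give upper bounds when $g$ is a perturbed multiple of $f$. For bounded rewards and a single objective, rates without logarithms go back to Even-Dar et al. (2006) and Audibert and Bubeck (2009).

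The closest general results use the decision-estimation coefficient (Foster et al. 2021, 2023). Its upper and lower bounds differ by an estimation factor, a gap that Chen et al. (2024) list among the main open questions of that approach. For convex classes, the factor can be reduced to the logarithm of the number of decisions (Foster et al. 2022) or of a fractional covering number (Chen et al. 2024). Lattimore (2022) characterizes finite-action partial monitoring up to subpolynomial factors. These results allow constraints that link the arms, which ours do not. For product classes, we remove the estimation factor altogether, give an explicit formula, and treat two objectives at once. Our theorem is a bandit counterpart of the tightness of two-point bounds for linear functionals on convex classes (Donoho and Liu 1991, Juditsky and Nemirovski 2009).

Our lower bound is the change of measure of Lai and Robbins (1985), in the form used by Kaufmann et al. (2016). Our upper bound combines Bayesian information arguments with minimax duality, following Russo and Van Roy (2016) and Bubeck et al. (2015). Lattimore and Szepesvári (2019) use a power potential in this framework to remove $\log K$ for ordinary bandits. Arm-dependent weights appear in Zimmert and Seldin (2021). Two steps are new here. We reduce all posterior uncertainty to tied instances. We also show that the right weights depend on a single unknown number for each reward, which can be learned at constant-factor cost.

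## 2 Preliminaries

There are $K\ge2$ arms. Arm $i$ has an unknown law $\nu_i\in\mathcal V_i$. The known set $\mathcal V_i$ is a nonempty, convex, weakly compact set of probability measures on a product $O\times O'$ of Polish spaces. A pull draws $(o,o')\sim\nu_i$ independently of the past and reveals only the outcome $o$. The mean rewards $f_i,g_i:\mathcal V_i\to\mathbb R$ are known, continuous, and affine. An instance is any $\nu\in\prod_i\mathcal V_i$.

For $h\in\{f,g\}$, put $h^*(\nu)=\max_i h_i(\nu_i)$ and $\Delta_{h,i}(\nu)=h^*(\nu)-h_i(\nu_i)$. A possibly randomized policy adaptively pulls arms $I_1,\dots,I_N$ and then commits to an arm $J$. Define
$$
\mathrm{REG}_{\exp}=\mathbb E\sum_{t\le N}\Delta_{f,I_t}(\nu),\qquad
\mathrm{REG}_{\rm sim}=\mathbb E\,\Delta_{g,J}(\nu),
$$
$$
\mathrm{REG}^*(N,H)=\inf_{\text{policy}}\ \sup_\nu\ \big(\mathrm{REG}_{\exp}+H\,\mathrm{REG}_{\rm sim}\big).
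$$

**More notation.** Divergences always refer to the laws of the revealed outcome. We write $D$ for the KL divergence and $\Lambda(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\Lambda\le\min\{D,2\}$ and that $\sqrt\Lambda$ satisfies the triangle inequality.

Let $\mathcal T_h(\nu)$ be the set of $h$-optimal arms if there are at least two, and the empty set otherwise. Define
$$
m_{h,i}(P,\varepsilon)=\sup\Big\{\frac1{\max\{D(P,Q^-),D(P,Q^+)\}}:\ Q^\pm\in\mathcal V_i,\ h_i(Q^\pm)=h_i(P)\pm\varepsilon\Big\}.
$$
We use the conventions $\sup\emptyset=0$, $1/0=\infty$, and $0\cdot\infty=0$. The quantities in (2) are
$$
S_h(\varepsilon)=\sup_\nu\sum_{i\in\mathcal T_h(\nu)}m_{h,i}(\nu_i,\varepsilon),\qquad
C(\varepsilon)=\sup_\nu\sum_{i\in\mathcal T_g(\nu)}\Delta_{f,i}(\nu)\,m_{g,i}(\nu_i,\varepsilon),
$$
and $\varepsilon_h(N)=\inf\{\varepsilon>0:S_h(\varepsilon)\le N\}$.

The next lemma turns two similar laws into a law that is hard to test in both directions. Proofs omitted from the main text are in the appendices.

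**Lemma 1.** Let $P,Q\in\mathcal V_i$ and $p\in[0,1]$ satisfy $P-p(Q-P)\in\mathcal V_i$. For $\lambda\in[0,1)$, put $\sigma=|h_i(Q)-h_i(P)|$, $x=\sigma(\lambda+p)$, and $y=\sigma(1-\lambda)$. If $x,y\ge2\varepsilon$, then
$$
m_{h,i}\big(P+\lambda(Q-P),\varepsilon\big)\ge\frac{xy}{32\,\varepsilon^2\Lambda(P,Q)}.
$$

**Lemma 2.** For $L\ge1$, we have $S_h(L\varepsilon)\le S_h(\varepsilon)/L$ and $C(L\varepsilon)\le C(\varepsilon)/L$. For $0<n\le N$,
$$
\varepsilon_h(n)\le\min\{N/n,\ 12\sqrt{N/n}\}\,\varepsilon_h(N).
$$

**Example 1 (continued).** Here $S_f\equiv0$. Pinsker's inequality gives $m_{g,i}\le1/(2q_i\varepsilon^2)$. For $\varepsilon\le1/4$, this order is attained when all rewards are Bernoulli$(1/2)$. Hence (2) gives
$$
\mathrm{REG}^*\asymp\min\Big\{H,\ H\Big(\frac1N\sum_i\frac1{q_i}\Big)^{1/2}+H^{2/3}\Big(\sum_i\frac{\Delta_i}{q_i}\Big)^{1/3}\Big\}.
$$

### 2.1 Additional Discussions

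**Scope.** Convexity holds for range and moment constraints, contamination neighborhoods, and known censoring or privacy channels. The hidden coordinate $o'$ permits rewards that are only partially identified. We do not treat nonconvex classes or commitment to a portfolio.

**Computation.** We specify a policy for each prior and obtain a worst-case policy from the minimax theorem. We do not claim that the latter can be computed efficiently.

## 3 Our Algorithm and Results

### 3.1 Our Algorithm

Fix target accuracies $\eta$ for $f$ and $\varepsilon$ for $g$. Divide $f$ by $\eta$ and $g$ by $\varepsilon$, so that both targets equal one. In these units, define
$$
w_{h,i}(\nu)=(1+\Delta_{f,i}(\nu))\,m_{h,i}(\nu_i,1).
$$
We describe the algorithm, Tie-Guided Sampling (TGS), assuming that $K\ge3$, that there are finitely many outcomes, and that
$$
\sum_{i\in\mathcal T_h(\nu)}w_{h,i}(\nu)\le Z:=3N\qquad\text{for all }\nu\text{ and }h. \tag{3}
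$$
The instance is drawn from a known finitely supported prior, which may correlate the arms. Section 4 reduces the general problem to this one.

**Levels.** For each $h$, rank the arms by decreasing $b_{h,i}=\max_{\mathcal V_i}h_i$, breaking ties in a fixed way. Let $\beta_f$ be the second largest $b_{f,i}$, and let $\beta_g$ be the third largest $b_{g,i}$. The *level* of $\nu$ is $Y_h=\min\{h^*(\nu),\beta_h\}$. Fix a choice $I_h^*=I_h^*(\nu)$ of an $h$-optimal arm. Put
$$
W_{h,i}(\tau)=\sup\{w_{h,i}(\nu):i\in\mathcal T_h(\nu),\ h^*(\nu)=\tau\}.
$$

**Lemma 3.** We have $\sum_iW_{h,i}(\tau)\le2Z$ for every $\tau$, and $|Y_h-\beta_h|\le16\sqrt Z$ on every instance.

**Epochs.** Epochs end at rounds $\lfloor N/2^k\rfloor$, for $k=\lfloor\log_2N\rfloor,\dots,0$. The first has length one, successive lengths grow by a factor of at most three, and the last has length at least $N/2$.

An epoch of length $n$ has resolution $\ell=15\sqrt{Z/n}\ge1$. It starts with an estimate $z_h$ of each level and uses the weights
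$$
u_{h,i}=\tfrac12\mathbf 1\{i\text{ has rank }2\}+\sum_{k\in\mathbb Z}\frac{W_{h,i}(z_h+k\ell)}{12Z(1+|k|)^2}.
$$
Lemma 3 gives $\sum_iu_{h,i}\le1$. Let $\Xi$ be the discrete random variable that records $\min\{\operatorname{rank}(I_h^*),3\}$ and $\lfloor(Y_h-z_h)/\ell\rfloor$ for both $h$.

**Posterior quantities.** Let $\mathbb E_t$ denote posterior expectation before round $t$. By convexity, $P=\mathbb E_t\nu$ is an instance. Let $j$ be an $f$-optimal arm of $P$, and put
$$
c_i=\Delta_{f,i}(P),\quad \mu_h=h^*(P),\quad \bar Y_h=\min\{\mu_h,\beta_h\},\quad
\rho_h=\big(1+|\bar Y_h-z_h|/\ell\big)^{1/2},
$$
$$
\mathrm{gap}_h=\mathbb E_th^*(\nu)-\mu_h,\qquad
\mathrm{err}_h=\mathbb E_t|Y_h-\bar Y_h|,\qquad
\xi=(Y_f-\mu_f)^++\Delta_{f,j}(\nu).
$$

**Challenges.** A challenge records an event that would move an arm's posterior mean through a tie. Formally, a *challenge for $h$ of size $s\ge1$* consists of:

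- a set $F$ of instances, with posterior probability $p>0$ and conditional mean $Q=\mathbb E_t[\nu\mid F]$;
- an arm $i$ and a number $\lambda\in[0,1)$;
- an instance $\nu'$ with $\nu_i'=P_i+\lambda(Q_i-P_i)$ and $i\in\mathcal T_h(\nu')$.

With $\sigma=|h_i(Q_i)-h_i(P_i)|$, $x=\sigma(\lambda+p)$, and $y=\sigma(1-\lambda)$, we require:

- **(C1)** $(1-\lambda)x\ge4s$.
- **(C2)** Either $c_i\le x$, or else $h=g$, $i\ne j$, and $\nu'_j\in\{P_j,\ P_j+\lambda(Q_j-P_j)\}$.

Its *weight* is $w=w_{h,i}(\nu')\le Z$, and its *demand* is $a=32\,m_{h,i}(\nu_i',1)/x$. It is *excused* if $h=g$ and $y\le2\,\mathbb E_t[\xi\mid F]$. Excused challenges will be paid for by learning about $f$.

**Lemma 4.** For each $h$ and every posterior, there are two lists of challenges:

1. *Arm challenges* of size $\rho_h\ell$. There is at most one for each arm $i$, its event is $\{I_h^*=i\}$, and together they satisfy $\sum w\,(p/u_{h,i})^{1/4}\le10Z\rho_h$.
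2. At most four *auxiliary challenges* of size $\ell$, whose events are determined by $\Xi$.

Summing over both lists,
$$
\mathrm{gap}_h+\mathrm{err}_h\lesssim\rho_h\ell+\sum p\,y. \tag{4}
$$

> **Algorithm TGS.** Start with $z_h=\beta_h$. In each round of an epoch of length $n$:
> 1. Form the lists of Lemma 4 for $f$ and $g$, and discard the excused challenges.
> 2. Each arm challenge adds probability $q=a(p/u_{h,i})^{1/4}/(n\ell)$ to its arm.
> 3. Each auxiliary challenge adds probability $q=a/(n\ell)$ to its arm.
> 4. Give the remaining probability to $j$, pull an arm, and update the posterior.
>
> After each epoch, choose one of its rounds uniformly at random and set $z_h$ to that round's $\bar Y_h$. After the last epoch, commit to a $g$-optimal arm of the chosen round's $P$.

### 3.2 The Regret Upper Bound

We state the guarantee in the original units and for the general model of Section 2.

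**Theorem 1 (Upper bound).** Suppose $\eta,\varepsilon>0$ satisfy $S_f(\eta)\le N$, $S_g(\varepsilon)\le N$, and $C(\varepsilon)\le N\eta$. Then some policy has, on every instance,
$$
\mathrm{REG}_{\exp}\lesssim N\eta\qquad\text{and}\qquad\mathrm{REG}_{\rm sim}\lesssim\varepsilon.
$$

## 4 The Regret Upper Bound Analysis

We first bound the regret averaged over the prior.

**Proposition 1.** In the setting of Section 3.1, TGS is well defined, and the prior average of $\mathrm{REG}_{\exp}+N\,\mathrm{REG}_{\rm sim}$ is $\lesssim N$.

*Proof.* **Step 1: the cost of sampling.** We use the following properties of challenges.

**Lemma 5.** Every challenge of size $s$ satisfies $y\le a\Lambda(P_i,Q_i)$ and $a\le8w/s$. If it is not excused, then $ac_i\le32w$. Also, $\mathbb E_t\xi\le\mathrm{gap}_f+\mathrm{err}_f$.

By Lemmas 4 and 5, the challenges use total probability at most $2(80+32)Z/(n\ell^2)=224/225$. So TGS is well defined. The same lemmas give
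$$
\sum q\,c_i\le\sum_h\frac{(320\rho_h+128)Z}{n\ell}\le2(\rho_f+\rho_g)\ell.
$$
Therefore
$$
\mathbb E_t\Delta_{f,I_t}(\nu)\le\mathrm{gap}_f+2(\rho_f+\rho_g)\ell. \tag{5}
$$

**Step 2: the information gained.** Let $p_{h,i}$ be the posterior probability that $I_h^*=i$, and let $\mathrm{Ent}(\Xi)$ be the posterior entropy of $\Xi$. Within an epoch, consider the potential
$$
\Phi=\sum_{h,i}u_{h,i}^{1/4}p_{h,i}^{3/4}+\mathrm{Ent}(\Xi).
$$
Every summand is concave in the posterior, so no pull increases it in expectation. Let $\delta_t$ be the conditional expected decrease of $\Phi$ in round $t$.

Take an event $F$ with probability $p$ and conditional mean $Q$. Observing $o$ from arm $i$ changes $p$ to $pQ_i(o)/P_i(o)$. By the AM–GM inequality,
$$
\sum_oQ_i(o)^{3/4}P_i(o)^{1/4}\le\tfrac12\sum_o\Big(Q_i(o)+\sqrt{P_i(o)Q_i(o)}\Big)=1-\tfrac14\Lambda(P_i,Q_i).
$$
Thus this pull decreases $p^{3/4}$ in expectation by at least $p^{3/4}\Lambda(P_i,Q_i)/4$. An unexcused arm challenge satisfies
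$$
py\le pa\Lambda(P_i,Q_i)=n\ell\,q\,u_{h,i}^{1/4}p^{3/4}\Lambda(P_i,Q_i).
$$
So these challenges together have $\sum py\le4n\ell\delta_t$.

If $F$ is determined by $\Xi$, then by data processing the same pull decreases $\mathrm{Ent}(\Xi)$ in expectation by at least $pD(Q_i,P_i)\ge p\Lambda(P_i,Q_i)$. So each unexcused auxiliary challenge has $py\le n\ell\delta_t$.

No challenge for $f$ is excused, so (4) gives $\mathrm{gap}_f+\mathrm{err}_f\lesssim\rho_f\ell+n\ell\delta_t$. Each instance lies in at most five events of challenges for $g$. The excused challenges therefore have
$$
\sum py\le10\,\mathbb E_t\xi\le10(\mathrm{gap}_f+\mathrm{err}_f).
$$
Applying (4) to $g$ now gives
$$
L_t:=\sum_h(\mathrm{gap}_h+\mathrm{err}_h)\lesssim(\rho_f+\rho_g)\ell+n\ell\delta_t. \tag{6}
$$

**Step 3: the level estimates stay accurate.** For an epoch, define the finite numbers
$$
\alpha=\frac1{n\ell}\sum_t\mathbb EL_t,\qquad \alpha_0=\frac1\ell\sum_h\mathbb E|Y_h-z_h|.
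$$
We have $\rho_h^2\le1+(\mathrm{err}_h+\mathbb E_t|Y_h-z_h|)/\ell$. By Jensen's inequality, the epoch average of $\mathbb E\rho_h$ is at most $(1+\alpha+\alpha_0)^{1/2}$.

By Hölder's inequality, the double sum in $\Phi$ is at most $2$. An integer-valued variable $X$ has entropy at most $\mathbb E\log(3(1+|X|)^2)$, because $\sum_{k\in\mathbb Z}(1+|k|)^{-2}\le3$. Since $\Phi\ge0$, telescoping and Jensen's inequality give $\sum_t\mathbb E\delta_t\lesssim1+\log(1+\alpha_0)$.

Averaging (6) now yields $\alpha\lesssim(1+\alpha+\alpha_0)^{1/2}$. Hence $\alpha\le\alpha_0/4+c$ for a universal constant $c$.

The estimates passed to the next epoch have total expected error at most $\alpha\ell$, and the resolution shrinks by a factor of at most $\sqrt3$. The next value of $\alpha_0$ is therefore at most $2\alpha\le\alpha_0/2+2c$. In the first epoch, $\alpha_0\le32/15$ by Lemma 3. By induction, $\alpha,\alpha_0\lesssim1$ in every epoch.

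By (5), an epoch costs $\lesssim n\ell=15\sqrt{Zn}$. These costs sum to $\lesssim N$. The expected gap of the committed arm is at most $\alpha\ell$ for the last epoch, which is $\lesssim1$. ∎

*Proof of Theorem 1.* After rescaling, the hypotheses give (3) with $2N$ in place of $3N$.

If $K=2$, add a third arm with a single possible law and with both rewards strictly below all others. It does not change the sums in (3), and TGS never pulls or selects it.

We next reduce to finitely many outcomes. By Prokhorov's theorem, the outcome laws are uniformly tight. So there are Borel maps $\psi_k:O\to O$ of finite range such that $\mathrm{dist}(o,\psi_k(o))\le1/k$ with probability at least $1-1/k$ under every admissible law. We claim that, for some $k$, (3) holds when only $\psi_k(o)$ is revealed.

Otherwise, for each $k$ choose a reward $h$, an instance, and alternatives $Q_i^\pm$ for some of its tied arms that witness a sum above $3N$. Pass to a subsequence on which $h$ and the sets of arms involved are fixed and all laws converge weakly. The ties and the equalities defining $Q_i^\pm$ persist by continuity. The quantized outcome laws converge weakly to the outcome laws of the limits. KL divergence is jointly lower semicontinuous under weak convergence (Posner 1975), so the limit has an unquantized sum of at least $3N$. This contradicts the bound $2N$.

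With finitely many outcomes, there are finitely many deterministic policies, and their losses are bounded. By the minimax theorem, the best worst-case loss of a mixture of these policies equals the supremum of the Bayes loss over finitely supported priors. Proposition 1 thus gives one policy with $\mathrm{REG}_{\exp}+N\,\mathrm{REG}_{\rm sim}\lesssim N$ on every instance. Both terms are nonnegative, so undoing the rescaling proves the theorem. ∎

## 5 The Regret Lower Bound

The three conditions of Theorem 1 are also necessary, up to constants.

**Theorem 2 (Lower bound).** Suppose a policy has $\mathrm{REG}_{\exp}\le B$ and $\mathrm{REG}_{\rm sim}\le d$ on every instance. Then
$$
\varepsilon_f(N)\le30B/N,\qquad \varepsilon_g(N)\le30d,\qquad C(\varepsilon)\le B\ \text{ for all }\varepsilon>30d.
$$

*Proof.* Fix $\varepsilon>30d$, an instance $\nu$, an arm $i\in\mathcal T_g(\nu)$, and alternatives $Q^\pm$ from the definition of $m_{g,i}(\nu_i,\varepsilon)$.

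If $\mathbb P_\nu(J=i)\ge1/2$, form $\nu'$ by replacing $\nu_i$ with $Q^-$, and let $F=\{J=i\}$. Otherwise use $Q^+$ and $F=\{J\ne i\}$. In both cases $\mathbb P_\nu(F)\ge1/2$. Because $i$ was tied, the event $F$ incurs a gap of at least $\varepsilon$ under $\nu'$. Hence $\mathbb P_{\nu'}(F)<1/30$.

Let $N_i$ count the pulls of arm $i$. The chain rule and data processing give
$$
\mathbb E_\nu[N_i]\,D(\nu_i,\nu_i')\ge\tfrac12\log30-\log2>1.
$$
So $\mathbb E_\nu N_i\ge m_{g,i}(\nu_i,\varepsilon)$. Summing over tied arms gives $S_g(\varepsilon)\le N$. Summing with weights $\Delta_{f,i}(\nu)$ gives $C(\varepsilon)\le B$.

For $f$, apply the same argument with $J$ replaced by the arm pulled in a uniformly random round. Its expected $f$-gap is at most $B/N$. ∎

Theorems 1 and 2 determine the whole frontier between the two regrets. They also give our main formula.

**Theorem 3 (Minimax regret).** For every model of Section 2, every $N\ge1$, and every $H\ge0$,
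$$
\mathrm{REG}^*(N,H)\asymp N\varepsilon_f(N)+H\varepsilon_g(N)+\inf_{\varepsilon>0}\{C(\varepsilon)+H\varepsilon\}.
$$

*Proof.* If a policy has worst-case total regret $R$, Theorem 2 applies with $B\le R$ and $Hd\le R$. The right side is then at most $91R$.

Conversely, fix $\varepsilon$ with $C(\varepsilon)<\infty$. Theorem 1 applies to any $\eta>\varepsilon_f(N)+C(\varepsilon)/N$ and any accuracy above $\max\{\varepsilon,\varepsilon_g(N)\}$. Take infima. ∎

## 6 Extensions

### 6.1 A Common Model for All Arms

Suppose $K\ge3$ and all arms share $\mathcal V$, $f$, and $g$. With $P,Q$ ranging over $\mathcal V$, define
$$
\omega_h(u)=\sup\{h(P)-h(Q):\Lambda(P,Q)\le u\},\qquad
\Gamma=\max\{f(P)-f(Q):g(P)\le g(Q)\}.
$$

**Theorem 4 (Optimality of reservation).** With $K/0=\infty$,
$$
\mathrm{REG}^*(N,H)\asymp N\omega_f(K/N)+\min_{n\in\{0,\dots,N\}}\{\Gamma n+H\omega_g(K/n)\}.
$$
This order is attained by a policy that fixes $n$ in advance, runs a bandit policy for $g$ for $n$ rounds to choose $J$, and then runs a bandit policy for $f$.

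Thus the reservation principle of Jiang et al. (2026) holds for every convex common model and every reward shift. Each reserved round has price $\Gamma$.

For example, let $\mathcal V$ contain all laws on a compact outcome space. Let $f$ and $g$ be the means of continuous rewards, each with minimum $0$ and maximum $1$. Then $\omega_h(u)\asymp\min\{1,\sqrt u\}$. The upper bound holds because total variation is at most $\sqrt\Lambda$, and the lower bound follows by mixing the two extreme outcomes. Minimizing over $n$ gives the last row of the table. Independent constraints on the two rewards give $\Gamma=1$, which recovers (1).

### 6.2 An Unknown Commitment Date

A *date-free* policy samples without knowing $N$ and names an arm after every round. Suppose the possible dates are $1,\dots,N_{\max}$, with commitment lengths $H_1\ge\dots\ge H_{N_{\max}}\ge1$. This covers both a known $H$ and a known total horizon. Let $R_N$ be the policy's worst-case total regret if the date is $N$.

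**Theorem 5 (Unknown date).**

1. For each $\varepsilon>0$, some date-free policy has $R_N\lesssim\Psi_\varepsilon(N,H_N)$ for all $N$.
2. For each date-free policy with all $R_N>0$, some $\varepsilon>0$ satisfies $R_N\gtrsim\Psi_\varepsilon(N,H_N)$ for all $N$.

So it always suffices to fix one target accuracy in advance. If $H_N$ is constant, one choice of $\varepsilon$ attains the order of $\mathrm{REG}^*$ at every date. Otherwise the loss can be polynomial.

**Corollary 1.** Let $\mathcal V$ contain all laws on $[0,1]^2$, and let $f,g$ be the coordinate means. For $3\le K\le T$,
$$
\inf_{\text{date-free policies}}\ \max_{1\le N<T}\frac{R_N}{\mathrm{REG}^*(N,T-N)}\asymp(T/K)^{1/18}.
$$

## 7 Conclusion

When knowledge about each arm is convex, tied instances determine the cost of experimentation and commitment up to universal constants. The same formula describes the effect of any reward shift and of an unknown commitment date. It remains open to attain these bounds efficiently in general, and to find the corresponding formula for portfolio commitments.

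## Appendix A: Missing Proofs in Section 2

*Proof of Lemma 1.* Put $P'=P-p(Q-P)$ and $P^\lambda=P+\lambda(Q-P)$. The laws $P^{\lambda\pm\varepsilon/\sigma}$ change the value of $h_i$ by $\varepsilon$ in the two directions. Each has the form $\theta Q+(1-\theta)P'$ with
$$
\min\{\theta,1-\theta\}\ge\frac{\min\{x,y\}-\varepsilon}{(1+p)\sigma}\ge\frac{\min\{x,y\}}{4\sigma}.
$$
In particular, both lie in $\mathcal V_i$. Since $P$ is a mixture of $Q$ and $P'$, we have $Q+P'\ge(P+Q)/2$ as measures. Bounding KL by the $\chi^2$ divergence gives
$$
D(P^\lambda,P^{\lambda\pm\varepsilon/\sigma})\le\frac{8\varepsilon^2}{\sigma\min\{x,y\}}\int\frac{(dP-dQ)^2}{dP+dQ}\le\frac{32\varepsilon^2\Lambda(P,Q)}{xy}.
$$
The last step uses that the integral is at most $2\Lambda(P,Q)$ and that $\max\{x,y\}\le2\sigma$. ∎

*Proof of Lemma 2.* Replace each $Q^\pm$ by $P+(Q^\pm-P)/L$. Convexity of $D$ gives $m_{h,i}(P,L\varepsilon)\le m_{h,i}(P,\varepsilon)/L$. This proves the first two claims and the factor $N/n$.

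Now let $L\ge2$. Suppose $Q^\pm$ are alternatives to $P$ at distance $L\varepsilon$, with both divergences at most $d$. Then $\Lambda(Q^-,Q^+)\le4d$. Their midpoint has the same $h_i$-value as $P$. By Lemma 1 with $p=0$, it has $m_{h,i}(\cdot,\varepsilon)\ge L^2/(128d)$. Replacing tied arms by such midpoints gives $S_h(L\varepsilon)\le128S_h(\varepsilon)/L^2$. Take $L=12\sqrt{N/n}$. ∎

## Appendix B: Missing Proofs in Sections 3 and 4

The set $h_i(\mathcal V_i)$ is a closed interval. To *move* an arm to a value in this interval means to give it any law with that value.

*Proof of Lemma 3.* Each $W_{h,i}(\tau)$ is at most $Z$. So we may assume that $U=\{i:W_{h,i}(\tau)>0\}$ has at least three elements.

Choose an arm $k$ and a law $P^\circ\in\mathcal V_k$ that maximize $f_k(P^\circ)$ subject to $h_k(P^\circ)\le\tau$. For each $i\in U\setminus\{k\}$, take any instance $\nu^i$ from the definition of $W_{h,i}(\tau)$. Then $f^*(\nu^i)\le f_k(P^\circ)$.

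Build an instance $\nu$ with $\nu_k=P^\circ$ and $\nu_i=\nu^i_i$ for $i\in U\setminus\{k\}$. Copy the remaining arms from any one $\nu^i$. The arms of $U\setminus\{k\}$ tie at $h^*(\nu)=\tau$, and $\Delta_{f,i}(\nu)\ge\Delta_{f,i}(\nu^i)$. By (3), $\sum_{i\ne k}W_{h,i}(\tau)\le Z$. Arm $k$ adds at most $Z$.

For the second claim, let $\tau=\max_i\min_{\mathcal V_i}h_i$. Then $\min\{\tau,\beta_h\}\le Y_h\le\beta_h$, so we may assume that $\beta_h-\tau=2x\ge4$. The arms of ranks 1 and 2 can take every value in $[\tau,\beta_h]$. By Lemma 1 and $\Lambda\le2$, the first has a law with value $\tau+x$ and $m_{h,i}(\cdot,1)\ge x^2/64$. Move the second to $\tau+x$ and all others to their minima. Then (3) gives $x\le8\sqrt Z$. ∎

*Proof of Lemma 4.* Fix $h$. We ignore events of probability zero.

**Step 1: constructing auxiliary challenges.** Let $A$ be a set of one or two arms, with $|A|=1$ if $h=f$. Let $\nu^\circ$ be an instance, with $\nu_j^\circ=P_j$ if $h=g$ and $j\notin A$. Put $\tau_0=\max_{i\notin A}h_i(\nu_i^\circ)$.

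Call the functions $\nu\mapsto h_i(\nu_i)$ for $i\in A$, together with the constant $\tau_0$, the *options*. Let $G$ be their maximum. Suppose an option $v$ satisfies $v(P)=G(P)=\mu_h$. For an event $F$ with probability $p$ and conditional mean $Q$, put $\gamma_F=G(Q)-v(Q)$.

*Claim. If $p\gamma_F\ge16\ell$, there is a challenge of size $\ell$ with event $F$ and $y\ge\gamma_F/4$.*

Along $P+\lambda(Q-P)$, for $\lambda\in[0,1]$, the function $G-v$ is a maximum of at most three affine functions. One of them is zero, and the maximum vanishes at $\lambda=0$. Hence $G-v$ is a sum of at most two terms $\kappa_k(\lambda-\lambda_k)^+$, with $\lambda_k\in[0,1)$. At $\lambda_k$, two options whose slopes differ by $\kappa_k$ are both maximal.

One term has $\kappa_k(1-\lambda_k)\ge\gamma_F/2$. Take $\lambda=\lambda_k$. One of its two options is an arm $i\in A$ with $\sigma\ge\kappa_k/2$. Thus $y\ge\gamma_F/4$ and $(1-\lambda)x=y(\lambda+p)\ge4\ell$, which is (C1).

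Let $\nu'$ equal $P+\lambda(Q-P)$ on $A$ and $\nu^\circ$ elsewhere. Then $i\in\mathcal T_h(\nu')$. If $h=g$, then (C2) holds by construction, since $c_j=0$. If $h=f$, then $A=\{i\}$. Either $c_i=0$, or $\tau_0=\mu_f$ and $c_i=\lambda\sigma\le x$. This proves the claim.

Below we apply this construction to at most four events. We list a challenge whenever the claim supplies one. In every case,
$$
p\gamma_F\le16\ell+4py, \tag{7}
$$
where the last term is omitted if no challenge is listed.

**Step 2: constructing arm challenges.** If $h=g$ and $j$ has rank 1 or 2, let $A$ consist of the arms of ranks 1 and 2. Otherwise let $A$ consist of the arm of rank 1. When $h=g$, the set $A$ contains an arm other than $j$, and the first-ranked arm outside $A$ is not $j$.

Let $\tau=z_h+k\ell$, with $k\in\mathbb Z$, be the first grid point at or above $\mu_h+8\rho_h\ell$. Then $\tau\le\mu_h+9\rho_h\ell$. Let $p_i$ and $Q^i$ be the probability and conditional mean of $\{I_h^*=i\}$. Call an arm $i\notin A$ *active* if
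$$
y_i:=h_i(Q^i_i)-\tau\ge8\rho_h\ell.
$$

For an active arm $i$, choose $\lambda$ so that $P_i+\lambda(Q_i^i-P_i)$ has value $\tau$. Both $\lambda\sigma$ and $(1-\lambda)\sigma=y_i$ are at least $8\rho_h\ell$. Hence $\lambda(1-\lambda)\sigma\ge4\rho_h\ell$, which gives (C1).

Form $\nu'$ from $P$ by giving arm $i$ this law and moving one arm of $A$ to $\tau$. The ranking makes this move possible. If $h=g$, choose that arm different from $j$. Then $i\in\mathcal T_h(\nu')$. Condition (C2) holds by construction for $g$, and because $c_i\le\lambda\sigma$ for $f$. These are the arm challenges.

Their weights satisfy $w_i\le W_{h,i}(\tau)$, so $\sum w_i\le2Z$. We also have
$$
w_i\le1200Z\rho_h^4u_{h,i}.
$$
For the arm of rank 2, this follows from $u_{h,i}\ge1/2$. If an arm of rank at least 3 is active, then $\mu_h<\beta_h$, so $\bar Y_h=\mu_h$. Thus $1+|k|\le\rho_h^2+9\rho_h\le10\rho_h^2$, and the bound follows from the definition of $u_{h,i}$. Lemma 1 gives $w_i>0$, so $u_{h,i}>0$. By Hölder's inequality,
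$$
\sum w_i(p_i/u_{h,i})^{1/4}\le(1200Z)^{1/4}\rho_h\sum w_i^{3/4}p_i^{1/4}\le10Z\rho_h.
$$

**Step 3: bounding $\mathrm{gap}_h$.** Keep the set $A$ of Step 2. Form $\nu^\circ$ from $P$ by moving the first-ranked arm outside $A$ to
$$
\tau_0=\min\Big\{\mu_h,\ \max_{i\notin A}b_{h,i}\Big\}.
$$
Every arm outside $A$ has value at most $\tau_0$ under $P$. If $\mu_h$ is attained outside $A$, then $\tau_0=\mu_h$. So $G(P)=\mu_h$, and Step 1 applies.

For $i\notin A$,
$$
h_i(Q_i^i)\le\tau_0+17\rho_h\ell+y_i\mathbf 1\{i\text{ active}\}.
$$
If $\tau_0=\mu_h$, this follows from the definition of an active arm. Otherwise it follows from $b_{h,i}\le\tau_0$.

Let $\mathcal F$ be the partition into the events $\{I_h^*=i\}$ for $i\in A$ and the event $\{I_h^*\notin A\}$. It has at most three members, all determined by $\Xi$. We have $\mathbb E_th^*(\nu)=\sum_ip_ih_i(Q_i^i)$. Since $v$ is affine, its values at the conditional means of the events in $\mathcal F$ average to $v(P)=\mu_h$. Therefore
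$$
\mathrm{gap}_h\le17\rho_h\ell+\sum_{i\text{ active}}p_iy_i+\sum_{F\in\mathcal F}\mathbb P_t(F)\gamma_F. \tag{8}
$$

**Step 4: bounding $\mathrm{err}_h$.** Let $F$ be the event that the cell $[z_h+k\ell,z_h+(k+1)\ell)$ containing $Y_h$ lies entirely below $\bar Y_h$. It is determined by $\Xi$. Off $F$ we have $Y_h>\bar Y_h-\ell$. On $F$ we have $h^*(\nu)=Y_h<\bar Y_h$. Hence every arm has value below $\bar Y_h$ under $Q=\mathbb E_t[\nu\mid F]$.

Now take $A=\{i^\circ\}$, where $i^\circ$ is $h$-optimal for $P$. By the definition of $\beta_h$, some arm other than $i^\circ$ has $b_{h,i}\ge\beta_h$. When $h=g$, this arm can also be chosen different from $j$.

Form $\nu^\circ$ from $Q$ by moving this arm to $\bar Y_h$. If $h=g$ and $j\ne i^\circ$, also reset arm $j$ to $P_j$. Then $\bar Y_h\le\tau_0\le\mu_h$. Step 1 applies with $v=h_{i^\circ}$, and
$$
\gamma_F\ge\bar Y_h-h_{i^\circ}(Q_{i^\circ})\ge\mathbb E_t[\bar Y_h-Y_h\mid F].
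$$
Also, $\mathbb E_tY_h\le\min\{\mathbb E_th^*(\nu),\beta_h\}\le\bar Y_h+\mathrm{gap}_h$. So
$$
\mathrm{err}_h=\mathbb E_t(Y_h-\bar Y_h)+2\,\mathbb E_t(\bar Y_h-Y_h)^+\le\mathrm{gap}_h+2\ell+2\,\mathbb P_t(F)\gamma_F. \tag{9}
$$
Combining (7), (8), and (9) proves (4). ∎

*Proof of Lemma 5.* Condition (C1) gives $x\ge4s$ and $y\ge2s$. In particular $Q_i\ne P_i$, so $p<1$. With $Q'=\mathbb E_t[\nu\mid F^c]$,
$$
P_i-p(Q_i-P_i)=p^2Q_i+(1-p^2)Q_i'\in\mathcal V_i.
$$
Lemma 1 therefore gives $y\le a\Lambda(P_i,Q_i)$. The bound $a\le8w/s$ follows from $x\ge4s$.

Suppose the challenge is not excused. If $c_i\le x$, then $ac_i\le32w$ at once. Otherwise the second alternative in (C2) holds, and $\mathbb E_t[\xi\mid F]<y/2$.

Since $i\ne j$, every instance satisfies $\min\{f_i(\nu_i),f_j(\nu_j)\}\le Y_f$. Hence $f_i(\nu_i)\le Y_f+\Delta_{f,j}(\nu)$. It follows that both $f_i(\nu_i)-\mu_f$ and $f_i(\nu_i)-f_j(\nu_j)$ are at most $\xi$. For either permitted value of $\nu'_j$, we obtain
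$$
\Delta_{f,i}(\nu')\ge f_j(\nu_j')-f_i(\nu_i')\ge(1-\lambda)c_i-\lambda\,\mathbb E_t[\xi\mid F]\ge\tfrac12(1-\lambda)c_i.
$$
The last step uses $\lambda y\le(1-\lambda)x\le(1-\lambda)c_i$. Thus $ac_i\le64w/((1-\lambda)x)\le16w$.

Finally, $\mathbb E_t\Delta_{f,j}(\nu)=\mathrm{gap}_f$ and $(Y_f-\mu_f)^+\le|Y_f-\bar Y_f|$. These give the bound on $\mathbb E_t\xi$. ∎

## Appendix C: Missing Proofs in Section 6

*Proof of Theorem 4.* Giving all arms the same law shows that $S_h(\varepsilon)=K\sup_Pm_h(P,\varepsilon)$. If $\varepsilon>\omega_h(K/n)$, then $D\ge\Lambda$ gives $S_h(\varepsilon)\le n$. If $\varepsilon<\omega_h(K/n)/12$, then Lemma 1 at a midpoint gives $S_h(\varepsilon)>n$. Therefore
$$
\omega_h(K/n)/12\le\varepsilon_h(n)\le\omega_h(K/n). \tag{10}
$$
We also have
$$
\tfrac23\Gamma S_g(2\varepsilon)\le C(\varepsilon)\le\Gamma S_g(\varepsilon). \tag{11}
$$
The upper bound holds because a $g$-optimal arm has $f$-gap at most $\Gamma$. For the lower bound, let $P,Q$ attain $\Gamma$, and take any $U\in\mathcal V$. Give one arm the law $(U+P)/2$ and the others $(U+Q)/2$. These $K-1\ge2$ arms tie for the best $g$, and each has $f$-gap $\Gamma/2$. Convexity of $D$ gives $m_g((U+Q)/2,\varepsilon)\ge2m_g(U,2\varepsilon)$, which proves (11).

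*Lower bound.* Given $\varepsilon$, set $n=\min\{N,\lfloor S_g(2\varepsilon)\rfloor\}$. Then $\Gamma n\lesssim C(\varepsilon)$. If $n=N$, then $\omega_g(K/n)\lesssim\varepsilon_g(N)$.

If $n<N$, then $\varepsilon_g(n+1)\le2\varepsilon$, so $\omega_g(K/n)\lesssim\varepsilon$. For $n\ge1$ this uses Lemma 2 and (10). For $n=0$ it uses (10) and $\omega_g(\infty)=\omega_g(K)$. In all cases the claimed expression is $\lesssim\Psi_\varepsilon(N,H)$, and Theorem 3 applies.

*Upper bound.* When both rewards equal $h$, we have $C\equiv0$. Theorem 1 and (10) then give an $n$-round policy with cumulative $h$-regret $\lesssim n\omega_h(K/n)$ and simple regret $\lesssim\omega_h(K/n)$. If the modulus vanishes, $h$ is constant and any policy works.

Run this policy for $g$ for $n$ rounds, choosing $J$ arbitrarily if $n=0$. Then run it for $f$ for $N-n$ rounds. By Lemma 2 and (10), $k\omega_f(K/k)\lesssim N\omega_f(K/N)$ for all $k\le N$. It remains to show that the first stage has $f$-regret $\lesssim\Gamma n+n\omega_f(K/n)$.

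If $g$ is constant, every $f$-gap is at most $\Gamma$. Otherwise let $P^+$ maximize $g$ and $P^-$ minimize it, and put
$$
\kappa=\frac{f(P^+)-f(P^-)}{g(P^+)-g(P^-)}.
$$
Suppose $g(P)-g(Q)=\theta(g(P^+)-g(P^-))$ with $\theta\in[0,1]$. The laws $(P+\theta P^-)/(1+\theta)$ and $(Q+\theta P^+)/(1+\theta)$ have equal $g$-values, so their $f$-values differ by at most $\Gamma$. By symmetry, for all $P,Q$,
$$
\big|f(P)-f(Q)-\kappa(g(P)-g(Q))\big|\le2\Gamma.
$$
If $\kappa<0$, this and the definition of $\Gamma$ bound every $f$-gap by $2\Gamma$. If $\kappa\ge0$, it gives $\Delta_{f,i}\le2\Gamma+\kappa\Delta_{g,i}$ and $\kappa\omega_g\le\omega_f+2\Gamma$. Either case yields the required bound. ∎

*Proof of Theorem 5.* For part 1, use blocks of lengths $2^l$, for $l=0,1,\dots$. Let $\theta_l$ be the smallest number in $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $S_g(\theta_l)\le2^l$.

If $l=0$ or $\theta_l<\theta_{l-1}$, run the policy of Theorem 1 in block $l$, with accuracy $\theta_l$ and
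$$
\eta_l=\varepsilon_f(2^l)+2^{-l}C(\theta_l)+4^{-l}\varepsilon.
$$
Adopt its selected arm at the end of the block. In every other block, keep the current selection and omit the term $2^{-l}C(\theta_l)$. There, use an accuracy so large that $S_g$ and $C$ vanish.

At date $N$, every block that has started has $2^l\le N$. By Lemma 2, these blocks satisfy $\sum_l2^l\varepsilon_f(2^l)\lesssim N\varepsilon_f(N)$. The terms $C(\theta_l)$ that occur have distinct $\theta_l$, so they sum to at most $2C(\varepsilon)$. Hence
$$
\mathrm{REG}_{\exp}\lesssim N\varepsilon_f(N)+C(\varepsilon)+\varepsilon.
$$
The last completed block has $2^l\ge N/4$. Therefore
$$
\mathrm{REG}_{\rm sim}\lesssim\theta_l\le\max\{\varepsilon,2\varepsilon_g(2^l)\}\le\varepsilon+8\varepsilon_g(N).
$$
Since $H_N\ge1$, part 1 follows.

For part 2, let $M$ minimize $R_M/H_M$, and put $\varepsilon=31R_M/H_M$. Then $H_N\varepsilon\le31R_N$ for all $N$. Let $B_M$ be the worst-case experiment regret through round $M$. Theorem 2 gives
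$$
C(\varepsilon)\le B_M,\qquad N\varepsilon_f(N)+H_N\varepsilon_g(N)\le60R_N.
$$
If $N\ge M$, then $B_M\le R_N$ because experiment regret only accumulates. If $N<M$, then $B_M\le R_M\le R_NH_M/H_N\le R_N$. So $\Psi_\varepsilon(N,H_N)\le92R_N$ for every $N$. ∎

*Proof of Corollary 1.* Here $\Gamma=1$. Pinsker's inequality and (11) give $C(\varepsilon)\lesssim K/\varepsilon^2$. Bernoulli$(1/2)$ rewards and (11) give the reverse bound for $\varepsilon\le1/8$.

Put $x=T/K$. Theorem 4 shows that, for every $N<T$,
$$
\mathrm{REG}^*(N,T-N)\gtrsim\max\{\sqrt{KT},\ (T-N)x^{-1/3}\}.
$$
It also shows that the first term is the true order at $N=T-1$, and the second is the true order at $N=\lfloor T/2\rfloor$. By Theorems 3 and 5, the best worst-case ratio therefore has order
$$
1+\inf_{\varepsilon>0}\Big\{\frac{C(\varepsilon)}{\sqrt{KT}}+\varepsilon x^{1/3}\Big\}.
$$
For $\varepsilon>1/8$, the second term is $\gtrsim x^{1/3}$. For smaller $\varepsilon$, the two terms have orders $x^{-1/2}\varepsilon^{-2}$ and $\varepsilon x^{1/3}$. They balance at $\varepsilon\asymp x^{-5/18}$, where both have order $x^{1/18}$. ∎
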